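\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pd}{\operatorname{pd}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\Tor}{\operatorname{Tor}}
\newcommand{\tH}{\widetilde H}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\m}{\mathfrak m}
\newcommand{\Ba}{\mathbf a}
\newcommand{\Be}{\mathbf e}
\newcommand{\Bt}{\mathbf t}
\newcommand{\Bu}{\mathbf u}
\newcommand{\Bw}{\mathbf w}
\newcommand{\Bx}{\mathbf x}
\newcommand{\By}{\mathbf y}
\newcommand{\Bz}{\mathbf z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Syzygies of the indispensable monomials\\ of a toric ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}

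\begin{document}
\maketitle

\begin{abstract}
The indispensable monomials of a homogeneous toric ideal $I\subset S$, introduced by Aoki, Takemura and Yoshida, generate a monomial ideal $M$ whose generators can be read from those of $I$. We ask how far the syzygies of $I$ control those of $M$. We prove that $\pd S/M\le \hgt M\cdot\pd S/I\le 2(\pd S/I)^2$, and that $\reg S/M\le(\dim S/M+1)(r-1)+2$ when $r=\reg S/I\ge2$. The first bound is optimal up to a constant factor, even for normal toric ideals with a unique minimal Markov basis. The second is optimal up to an additive term $r$, for every $r\ge2$ and every positive value of $\dim S/M$. In particular, the regularity of $M$ is unbounded among toric rings of regularity two.
\end{abstract}

\section{Introduction}

Toric ideals became a tool of statistics when Diaconis and Sturmfels \cite{DS} identified their binomial generating sets with Markov bases. A toric ideal may have many minimal Markov bases, so one looks for what they have in common. Takemura and Aoki \cite{TA} singled out the indispensable moves. Aoki, Takemura and Yoshida \cite{ATY} then introduced the \emph{indispensable monomials}, which occur as terms in every Markov basis. They proved that these are the minimal frequency vectors that are not determined by their sufficient statistic. Hence the indispensable monomials of a homogeneous toric ideal $I\subset S$ generate an ideal $M$ whose standard monomials are the one-element fibers.

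Later work has concentrated on the generators of $M$. It is known how to obtain them from one Markov basis and how they detect indispensable binomials \cite{CKT,CTV,OV}. Mori and Ohsugi \cite{MO} recently related their degrees to the simplex faces of polytopes. The ideal $M$ also occurs in the study of polyhedra with at least two lattice points \cite{ADL}. We know of no study of its free resolution. Yet the resolution bears directly on the search procedure of \cite[Section 3]{ATY}, which walks through the infinite set of one-element fibers. The regularity bounds the sample size at which the walk can reach a dead end. The projective dimension bounds the number of cells that are needed to certify that a fiber has one element.

The ideal $M$ has at most twice as many minimal generators as $I$, and their degrees are no larger. This paper asks whether such control extends to the higher syzygies. If $I$ is a complete intersection, the Taylor resolution gives
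\[
 \pd S/M\le2\pd S/I,\qquad \reg S/M\le2\reg S/I .
\]
We show that both inequalities fail in general, and we determine the correct growth in each case.

Let $c$ be the codimension of $I$. For the projective dimension we prove
\[
 \pd S/M\le\hgt M\cdot\pd S/I\le 2c\cdot\pd S/I .
\]
For normal toric ideals of codimension $c\ge3$, the largest value of $\pd S/M$ lies between $\lfloor(c+3)^2/4\rfloor-1$ and $c(c+1)$. The closest earlier result is due to Aliev, Bassett, De Loera and Louveaux \cite{ABDL}: a system of linear inequalities with exactly one solution in $\Z^c$ has a subsystem of at most $2^{c+1}-2$ inequalities with the same property, and this number is best possible. Their theorem bounds the heights of the associated primes of $M$. Ours replaces the exponential bound by a quadratic one whenever $S/I$ is Cohen--Macaulay.

For the regularity, let $r=\reg S/I\ge2$ and $s=\dim S/M$. We prove
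\[
 \reg S/M\le (s+1)(r-1)+2,
\]
and for all $r\ge2$, $s\ge1$ we construct examples with $\reg S/M\ge s(r-1)+1$. Unlike the Taylor bound $r\cdot\pd S/M$, this upper bound does not grow with the number of cells, since $s<\dim S/I$. The examples come from a general construction, which places any monomial ideal generated in degrees at most $r$ inside the structure of $S/M$ for a toric ring of regularity at most $r$.

Section \ref{sec:prelim} fixes notation and collects the results that we quote. Section \ref{sec:pd} treats the projective dimension and Section \ref{sec:reg} the regularity. The examples giving the lower bounds are in Section \ref{sec:ex}. Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

We use the statistical vocabulary of \cite{ATY} together with the algebraic vocabulary of \cite{MS}.

\subsection{Notation}

The \emph{cells} are the elements of $[p]=\{1,\dots,p\}$. Let $A=(\Ba_1,\dots,\Ba_p)$ be a $d\times p$ integer matrix of rank $d$. Throughout, $A$ is \emph{homogeneous}, which means that $(1,\dots,1)$ lies in its row space. A \emph{move} is an element $\Bz=\Bz^+-\Bz^-$ of the lattice $L=\ker A\cap\Z^p$. The rank of $L$ is $c=p-d$, and we assume $c\ge1$.

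The \emph{fiber} of $\Bx\in\N^p$ is $(\Bx+L)\cap\N^p$. We call $\Bx$ a \emph{1-element} if its fiber is $\{\Bx\}$. The \emph{sample size} of $\Bx$ is $|\Bx|=\sum x_i$. The unit vectors are $\Be_i$, and $\Be_\sigma=\sum_{i\in\sigma}\Be_i$.

Let $S=k[u_1,\dots,u_p]$ be standard graded, with homogeneous maximal ideal $\m$. The toric ideal is $I=(\Bu^{\Bz^+}-\Bu^{\Bz^-}:\Bz\in L)$, and $R=S/I$. Let $M$ be the ideal spanned by the monomials $\Bu^\Bx$ for which $\Bx$ is not a 1-element. Field extensions do not change Betti numbers, so we assume that $k$ is infinite.

For a finitely generated graded module $N$, we write $\pd N$ for its projective dimension and
\[
 \reg N=\max\{n+j: H^j_\m(N)_n\ne0\}
\]
for its regularity. The matrix $A$, or the ideal $I$, is \emph{normal} if $\N A=\Z A\cap\mathbb R_{\ge0}A$. In that case $R$ is Cohen--Macaulay with negative $a$-invariant \cite[Theorem 6.3.5]{BH}, so $\pd R=c$ and $\reg R\le d-1$.

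For a simplicial complex $\Delta$, let $\Delta[U]$ be the subcomplex induced on $U$, and let $\lk_\Delta\tau$ be the link of $\tau$. Homology has coefficients in $k$. Deleting an element $v$ of the ground set gives the exact sequence
\begin{equation}\label{eq:les}
 \cdots\to\tH_j(\lk_\Delta v)\to\tH_j(\Delta-v)\to\tH_j(\Delta)
 \to\tH_{j-1}(\lk_\Delta v)\to\cdots .
\end{equation}
If $v$ is not a vertex, its link is the void complex, which has no homology.

\subsection{Summary of relevant facts on generators and resolutions}

\begin{theorem}[{\cite[Theorem 3.1]{ATY}}; see also \cite{CKT}]\label{thm:aty}
The indispensable monomials are the minimal generators of $M$.
\end{theorem}

So the terms of any Markov basis generate $M$. In particular, $M$ is generated in degrees at most $\reg R+1$.

\begin{theorem}[{\cite[Theorems 1.34, 9.2 and 13.13]{MS}}]\label{thm:formulas}
\mbox{}
\begin{enumerate}
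\item[1)] For a monomial ideal $J$ and $\Bx\in\N^p$, we have $\beta_{j,\Bx}(J)=\dim\tH_{j-1}(K^\Bx(J))$, where $K^\Bx(J)=\{\sigma\subseteq\supp\Bx:\Bu^{\Bx-\Be_\sigma}\in J\}$.
\item[2)] For $\Bt\in\Z^d$, we have $\beta_{j,\Bt}(R)=\dim\tH_{j-1}(\Gamma_\Bt)$, where $\Gamma_\Bt=\{\sigma\subseteq[p]:\Bt-A\Be_\sigma\in\N A\}$.
\item[3)] The $j$-th local cohomology of a Stanley--Reisner ring $k[\Delta]$ is concentrated in the multidegrees $-\By$ with $\By\ge0$ and $\tau=\supp\By\in\Delta$. In such a degree its dimension is $\dim\tH_{j-|\tau|-1}(\lk_\Delta\tau)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Kalai and Meshulam \cite{KM}, Herzog \cite{He}]\label{thm:km}
Proper monomial ideals $J,J'$ satisfy $\pd S/(J+J')\le\pd S/J+\pd S/J'$.
\end{theorem}

\begin{theorem}[Caviglia \cite{Ca}; see also \cite{EHU}]\label{thm:cav}
If $N,N'$ are finitely generated graded $S$-modules and $\dim\Tor_1^S(N,N')\le1$, then $\reg(N\otimes_SN')\le\reg N+\reg N'$.
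\end{theorem}

In particular, if multiplication by a nonzero form $f$ on $N$ has a kernel of finite length, then
\begin{equation}\label{eq:section}
 \reg N/fN\le\reg N+\deg f-1 .
\end{equation}

\section{Projective dimension of the ideal of indispensable monomials}\label{sec:pd}

In this section we write $M$ as a sum in two ways. The first shows that $M$ defines the intersection of the toric variety with a general translate of itself.

\begin{lemma}\label{lem:twist}
Let $I'$ be the image of $I$ under $u_i\mapsto\zeta_iu_i$, for a general $\zeta\in(k^*)^p$. Then $M=I+I'$. Moreover $c+1\le\hgt M\le2c$.
\end{lemma}

\begin{proof}
Fix a finite Markov basis, and choose $\zeta$ with $\zeta^\Bz\ne1$ for each of its moves $\Bz$. The binomials $\Bu^{\Bz^+}-\Bu^{\Bz^-}$ and $\zeta^\Bz\Bu^{\Bz^+}-\Bu^{\Bz^-}$ span the same space as their two monomials. Hence $I+I'=M$. The ideal $M$ properly contains the prime $I$, and the height of a sum of homogeneous ideals of $S$ is at most the sum of their heights.
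\end{proof}

The second decomposition sorts the moves by a cell that they increase.

\begin{definition}
For a cell $i$, let $M_i$ be the ideal spanned by the monomials $\Bu^\Bx$ such that $\Bx+\Bz\ge0$ for some move $\Bz$ with $z_i>0$.
\end{definition}

\begin{lemma}\label{lem:Mi}
For every cell $i$ we have $\pd S/M_i\le\pd R$.
\end{lemma}

\begin{proof}
Fix $j\ge\pd R$. We first show that
\begin{equation}\label{eq:leray}
 \tH_j(\Gamma_\Bt[U])=0\qquad\text{for all $\Bt\in\Z^d$ and $U\subseteq[p]$}.
\end{equation}
For $U=[p]$ this is Theorem \ref{thm:formulas}. Suppose that it holds for $U$, and let $v\in U$ and $U'=U\setminus\{v\}$. The link of $v$ in $\Gamma_\Bt[U]$ is $\Gamma_{\Bt-\Ba_v}[U']$. By \eqref{eq:les}, the map $\tH_j(\Gamma_{\Bt-\Ba_v}[U'])\to\tH_j(\Gamma_\Bt[U'])$ is onto for every $\Bt$. Since $\Gamma_{\Bt-n\Ba_v}$ is void for large $n$, \eqref{eq:leray} follows for $U'$.

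Membership of $\Bu^\Bx$ in $M_i$ does not depend on $x_i$, and $1\notin M_i$. So all Betti numbers of $M_i$ lie in degrees $\Bx\ne0$ with $x_i=0$. For such an $\Bx$ and $\sigma\subseteq\supp\Bx$, we have
\[
 \Bu^{\Bx-\Be_\sigma}\in M_i\iff A\Bx-A\Be_\sigma-\Ba_i\in\N A .
\]
Thus $K^\Bx(M_i)$ is the link of $i$ in $\Gamma=\Gamma_{A\Bx}[\supp\Bx\cup\{i\}]$. The deletion $\Gamma-i$ is the full simplex on $\supp\Bx$, which is acyclic. By \eqref{eq:les} and \eqref{eq:leray}, $\tH_{j-1}(K^\Bx(M_i))\cong\tH_j(\Gamma)=0$. Hence $\beta_j(M_i)=0$ for all $j\ge\pd R$.
\end{proof}

\begin{theorem}\label{thm:pd}
Every homogeneous toric ideal of codimension $c\ge1$ satisfies
\[
 \pd S/M\le\hgt M\cdot\pd R\le2c\cdot\pd R\le2(\pd R)^2 .
\]
If it is normal, then $\pd S/M\le c(c+1)$.
\end{theorem}

\begin{proof}
Let $(u_i:i\in B)$ be a prime containing $M$ with $|B|=\hgt M$. For a move $\Bz\ne0$ we have $\Bu^{\Bz^+}\in M$, so $z_i>0$ for some $i\in B$. Therefore $M=\sum_{i\in B}M_i$. Theorem \ref{thm:km} and Lemma \ref{lem:Mi} give the first inequality. The other two follow from Lemma \ref{lem:twist} and $c\le\pd R$.

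For normal $A$ we use induction on $p$, allowing the trivial case $c=0$, where $M=0$. Choose a facet of the cone $\mathbb R_{\ge0}A$. Let $F$ be the set of cells whose columns lie on it, and put $b=p-|F|\ge1$. The columns in $F$ form a normal configuration of codimension $c-b+1\ge0$. Let $M^F\subset S$ be the ideal generated by its indispensable monomials.

Apply a linear form defining the facet to the equation $A\Bz=0$. This shows that a move either is supported on $F$ or has both a positive and a negative entry outside $F$. Hence
\[
 M=M^F+\sum_{i\notin F}M_i .
\]
If $b=1$, then $M=M^F$ and the induction hypothesis applies. If $2\le b\le c+1$, then
\[
 \pd S/M\le(c-b+1)(c-b+2)+bc=c(c+1)-(b-2)(c+1-b)\le c(c+1).\qedhere
\]
\end{proof}

In terms of fibers, the theorem gives a short certificate of uniqueness.

\begin{corollary}\label{cor:helly}
For each 1-element $\Bx$ there is a set $B$ of at most $2c\cdot\pd R$ cells such that $\Bz=0$ is the only move with $x_i+z_i\ge0$ for all $i\in B$. If $A$ is normal, $c(c+1)$ cells suffice.
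\end{corollary}

\begin{proof}
The monomial $\Bu^\Bx$ lies outside some component $(u_i^{n_i}:i\in B)$ of the irredundant irreducible decomposition of $M$. The radical of this component is an associated prime, so $|B|\le\pd S/M$. If $x_i+z_i\ge0$ on $B$, then $\Bu^{\Bz^-}$ also lies outside the component. Hence $\Bz^-$ is a 1-element and $\Bz=0$.
\end{proof}

\section{Regularity of the ideal of indispensable monomials}\label{sec:reg}

By Lemma \ref{lem:twist}, $S/M=R\otimes_SS/I'$. Theorem \ref{thm:cav} applies to this tensor product once it has been cut down to dimension one. The work in this section is to choose the cut so that the regularity of $S/M$ can be recovered from it.

\begin{theorem}\label{thm:reg}
Let $r\ge\max(2,\reg R)$ be an integer, and let $s=\dim S/M$. Then
\[
 \reg S/M\le\rho:=(s+1)(r-1)+2 .
\]
\end{theorem}

Let $V$ be the set of cells $i$ for which $\Ba_i$ is a vertex of the convex hull of the columns. Put $X_i=u_i^r$ for $i\in V$, and $T=k[X_i:i\in V]$. Then $R$ is a finite $T$-module, so the local cohomology of any quotient of $R$ can be computed over $T$.

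If $i\in V$ and a power of $u_i$ lies in $M$, then the column $\Ba_i$ is repeated, and $u_i\in M$. This has two consequences.

First, it settles the case $s=0$. There $S/M$ is a quotient of $R/(u_i:i\in V)$. Applying \eqref{eq:section} to $d$ general linear combinations of these $u_i$ shows that $S/M$ vanishes above degree $r$, and $r<\rho$. From now on we assume $s\ge1$.

Second, $u_i^{r+1}$ is not a minimal generator of $M$ for $i\in V$. All minimal generators have degree at most $r+1$, so
\begin{equation}\label{eq:stable}
\begin{gathered}
 \text{for $i\in V$, whether $\Bx$ is a 1-element}\\
 \text{depends on $x_i$ only through $\min(x_i,r)$.}
\end{gathered}
\end{equation}

\begin{definition}
Let $W$ be the set of 1-elements $\Bw$ with $w_i\le r-1$ for all $i\in V$. For $\Bw\in W$ put
\[
 \Delta_\Bw=\{\sigma\subseteq V:\Bw+r\Be_\sigma\text{ is a 1-element}\}.
\]
\end{definition}

These are degree complexes in the sense of Takayama \cite{Ta}. Sort the 1-elements by their entries outside $V$ and by the residues modulo $r$ of their entries in $V$. By \eqref{eq:stable}, this gives a finite decomposition of $T$-modules
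\begin{equation}\label{eq:split}
 S/M=\bigoplus_{\Bw\in W}\Bu^\Bw\,k[\Delta_\Bw],
\end{equation}
where the Stanley--Reisner rings are taken in the variables $X_i$. Below, a \emph{simplex} is a complex whose set of vertices is a face.

\begin{lemma}\label{lem:three}
Let $\Bw\in W$.
\begin{enumerate}
\item[1)] We have $|\Bw|\le\rho+r-1$.
\item[2)] If $\Delta_\Bw$ has at most $s-1$ vertices, then $|\Bw|\le\rho$.
\item[3)] If $\Delta_\Bw$ has at least $s$ vertices and is not a simplex, then $|\Bw|\le\rho-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose general linear combinations $\theta=(\theta_1,\dots,\theta_{s-1})$ of the $X_i$. The $X_i$ generate an ideal of finite colength in $R$. So each $\theta_j$ has a kernel of finite length on $R/(\theta_1,\dots,\theta_{j-1})$, and $C=S/(M,\theta)$ has dimension one. We also require all square submatrices of the coefficient matrix of $\theta$ to be nonsingular.

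By \eqref{eq:section}, $\reg R/\theta R\le r+(s-1)(r-1)$. By Lemma \ref{lem:twist}, $C=(R/\theta R)\otimes_SS/I'$. The module $\Tor_1^S(R/\theta R,S/I')$ is a $C$-module, so it has dimension at most one. Theorem \ref{thm:cav} gives
\[
 \reg C\le r+(s-1)(r-1)+r=\rho .
\]

Put $C_\Bw=k[\Delta_\Bw]/(\theta)$, graded so that each $X_i$ has degree one. By \eqref{eq:split}, $C=\bigoplus_\Bw\Bu^\Bw C_\Bw$, and degree $n$ of $C_\Bw$ corresponds to degree $|\Bw|+rn$ of $C$. Hence
\begin{equation}\label{eq:lc}
 H^j(C_\Bw)_n\ne0\quad\Longrightarrow\quad j\in\{0,1\}\ \text{ and }\ |\Bw|+rn+j\le\rho ,
\end{equation}
where $H^j$ denotes local cohomology at the irrelevant ideal.

Since $\reg C_\Bw\ge0$, we can apply \eqref{eq:lc} either with $j=0$, $n\ge0$, or with $j=1$, $n\ge-1$. This proves 1).

In case 2), the forms $\theta$ span the degree one part of $k[\Delta_\Bw]$. So $C_\Bw=k$, and we take $j=n=0$.

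In case 3), let $U$ be the set of vertices of $\Delta_\Bw$. No nontrivial combination of the $\theta_j$ has $s-1$ zero coefficients. So every $X_i$ with $i\in U$ is nonzero in the polynomial ring $T/(\theta,X_v:v\notin U)$. The ring $C_\Bw$ is the quotient of this polynomial ring by a nonempty set of products of at least two such $X_i$. Hence $\reg C_\Bw\ge1$. We can therefore apply \eqref{eq:lc} either with $j=0$, $n\ge1$, or with $j=1$, $n\ge0$.
\end{proof}

The next lemma trades one homological dimension for one unit of sample size.

\begin{lemma}\label{lem:trade}
Let $\Bw\in W$, $\tau\in\Delta_\Bw$ and $j\ge1$. If some induced subcomplex of $\lk_{\Delta_\Bw}\tau$ has $\tH_{j-1}\ne0$, then $|\Bw|+j\le\rho$.
\end{lemma}

\begin{proof}
We use induction on $j$. Let $\Lambda$ be such an induced subcomplex with a minimal set of vertices. It is not a simplex, so it has a minimal non-face $\sigma$ consisting of at least two vertices.

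Some minimal generator of $M$ divides $\Bu^{\Bw+r\Be_{\sigma\cup\tau}}$. By the minimality of $\sigma$, the exponent of $u_v$ in this generator exceeds $w_v$ for every $v\in\sigma$. Thus
\[
 \sum_{v\in\sigma}(w_v+1)\le r+1<2r,
\]
and some $v\in\sigma$ has $w_v\le r-2$. Since $v$ is a vertex of $\Delta_\Bw$, the vector $\Bw'=\Bw+\Be_v$ lies in $W$. We have $\Delta_{\Bw'}\subseteq\Delta_\Bw$, and by \eqref{eq:stable} these two complexes have the same faces containing $v$.

Let $j=1$. The complex $\Delta_\Bw$ is not a simplex, because $\sigma\cup\tau$ is a non-face. If it has at least $s$ vertices, apply Lemma \ref{lem:three}, 3) to $\Bw$. Otherwise apply Lemma \ref{lem:three}, 2) to $\Bw'$. In both cases $|\Bw|+1\le\rho$.

Let $j\ge2$. By minimality $\tH_{j-1}(\Lambda-v)=0$, so \eqref{eq:les} gives $\tH_{j-2}(\lk_\Lambda v)\ne0$. The complex $\lk_\Lambda v$ is an induced subcomplex of the link of $\tau\cup\{v\}$ in $\Delta_\Bw$, which is also its link in $\Delta_{\Bw'}$. The induction hypothesis gives $|\Bw'|+j-1\le\rho$.
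\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
By \eqref{eq:split} and Theorem \ref{thm:formulas}, 3), the regularity of $S/M$ is the largest value of
\[
 |\Bw|-(r-1)|\tau|+j
\]
over all $\Bw\in W$, $\tau\in\Delta_\Bw$ and $j\ge0$ with $\tH_{j-1}(\lk_{\Delta_\Bw}\tau)\ne0$. For $j\ge1$ this value is at most $\rho$ by Lemma \ref{lem:trade}. For $j=0$ and $\tau\ne\emptyset$ use Lemma \ref{lem:three}, 1). For $j=0$ and $\tau=\emptyset$ the complex $\Delta_\Bw$ has no vertices, and Lemma \ref{lem:three}, 2) applies.
\end{proof}

This describes the 1-elements of large sample size that the search of \cite{ATY} can meet.

\begin{corollary}
With $\rho$ as in Theorem \ref{thm:reg}, the following hold.
\begin{enumerate}
\item[1)] If $\Bx$ is a 1-element with $|\Bx|>\rho$, then there is a cell $i$ such that $\Bx+n\Be_i$ is a 1-element for all $n\ge0$.
\item[2)] The number of 1-elements of sample size $n$ is a polynomial in $n$ for $n>\rho$.
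\end{enumerate}
If $A$ is normal and $d\ge3$, both statements hold with $(d-1)^2+1$ in place of $\rho$.
\end{corollary}

\begin{proof}
If 1) failed, $\Bu^\Bx$ would be a nonzero element of $H^0_\m(S/M)$ of degree greater than $\rho$. For 2), the Hilbert function of $S/M$ equals its Hilbert polynomial above the regularity. In the normal case take $r=d-1$, and note that $s\le d-1$ by Lemma \ref{lem:twist}.
\end{proof}

\section{Examples}\label{sec:ex}

Familiar models can be far from extremal. For the complete independence model of $2\times2\times2$ tables, treated in \cite{ATY}, we have $\pd R=4$ and $\reg R=2$. Here $M$ is the Stanley--Reisner ideal of the graph of the cube, so $\pd S/M=6$ and $\reg S/M=2$. We now construct families that come close to the two bounds.

\subsection{Examples with quadratic projective dimension}

Let $m,n\ge2$, and take as cells the positions of an $m\times n\times3$ table. Let $L$ consist of the tables $\Bz(\xi,\eta)$ given by
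\[
 z_{ij1}=\xi_i,\qquad z_{ij2}=\eta_j,\qquad z_{ij3}=-\xi_i-\eta_j,
\]
where $\xi\in\Z^m$, $\eta\in\Z^n$ and $\sum\xi_i=\sum\eta_j$. This is the set of integer points of a rational subspace on which the sum of the entries vanishes. So it is the lattice of moves of a homogeneous matrix $A$, with $c=m+n-1$.

\begin{theorem}\label{thm:expd}
This matrix $A$ is normal and has a unique minimal Markov basis, and $M$ has an associated prime of height $mn+m+n$. Hence for every $c\ge3$ there is a normal toric ideal of codimension $c$, with a unique minimal Markov basis, such that
\[
 \pd S/M\ge\lfloor(c+3)^2/4\rfloor-1 .
\]
\end{theorem}

\begin{proof}
For any integer table $\Bx$, the condition $\Bx+\Bz(\xi,\eta)\ge0$ takes the form
\begin{equation}\label{eq:system}
 \xi_i\ge\alpha_i,\qquad\eta_j\ge\beta_j,\qquad\xi_i+\eta_j\le\gamma_{ij},
 \qquad\textstyle\sum\xi_i=\sum\eta_j,
\end{equation}
with integers $\alpha_i,\beta_j,\gamma_{ij}$. By symmetry we may assume $\sum\alpha_i\ge\sum\beta_j$. Put $\bar\beta_j=\min_i(\gamma_{ij}-\alpha_i)$. The solutions with $\xi=\alpha$ are given by
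\begin{equation}\label{eq:box}
 \beta\le\eta\le\bar\beta,\qquad\textstyle\sum\eta_j=\sum\alpha_i .
\end{equation}

\emph{Normality.} Suppose that \eqref{eq:system} has a real solution $(\xi,\eta)$. Then $\beta\le\eta\le\bar\beta$, and
\[
 \textstyle\sum\beta_j\le\sum\alpha_i\le\sum\xi_i=\sum\eta_j\le\sum\bar\beta_j .
\]
So \eqref{eq:box} has an integer solution. Thus $A\Bx\in\mathbb R_{\ge0}A$ implies $A\Bx\in\N A$.

\emph{The Markov basis.} Consider the moves
\[
 \Bz(\Be_i,\Be_j),\qquad\Bz(\Be_i-\Be_{i'},0)\ \ (i\ne i'),\qquad\Bz(0,\Be_j-\Be_{j'})\ \ (j\ne j').
\]
An integer solution of \eqref{eq:system} with $\xi\ne\alpha$ also has $\eta\ne\beta$, so a move of the first kind can be subtracted from it. Repeating this leads to a solution of \eqref{eq:box}, and these solutions are connected by moves of the third kind. So the listed moves form a Markov basis.

Each listed move joins the two points of a two-element fiber. The fiber of $\Bz(\Be_i,\Be_j)^+$ is given by $\xi\ge-\Be_i$, $\eta\ge-\Be_j$ and $\xi_a+\eta_b\le0$ for all $a,b$. Since $m,n\ge2$, this forces $\xi,\eta\le0$, which leaves two solutions. The fiber of $\Bz(\Be_i-\Be_{i'},0)^+$ is given by $\xi\ge-\Be_i$, $\eta\ge0$ and $\xi_a+\eta_b\le\delta_{ai'}$. Here $\eta\ne0$ would force $\sum\xi_a<0$. So $\eta=0$ and $-\Be_i\le\xi\le\Be_{i'}$, which again leaves two solutions. The third kind is symmetric. All these moves are therefore indispensable, and up to sign they form the unique minimal Markov basis.

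\emph{The associated prime.} Let $B$ consist of the $mn+m+n$ cells $(i,1,1)$, $(1,j,2)$ and $(i,j,3)$. Let $\Bx$ be zero in the cells $(i,1,1)$ and $(1,j,2)$, and one elsewhere. On $B$, the condition $\Bx+\Bz(\xi,\eta)\ge0$ reads
\[
 \xi\ge0,\qquad\eta\ge0,\qquad\xi_i+\eta_j\le1\quad\text{for all }i,j .
\]
Since $\sum\xi_i=\sum\eta_j$, the only integer solution is zero. So $\Bx$ remains a 1-element when entries outside $B$ are increased.

On the other hand, adding one in the cell $(i,1,1)$, $(1,j,2)$ or $(i,j,3)$ allows the move $\Bz(\Be_{i'}-\Be_i,0)$, $\Bz(0,\Be_{j'}-\Be_j)$ or $\Bz(\Be_i,\Be_j)$, respectively. Hence $(M:\Bu^\Bx)=(u_v:v\in B)$.

For the last assertion take $m=\lfloor(c+1)/2\rfloor$ and $n=\lceil(c+1)/2\rceil$.
\end{proof}

Already $m=n=2$ gives $\pd R=3$ and $\pd S/M\ge8$. The table $\Bx$ also shows that Corollary \ref{cor:helly} needs quadratically many cells for normal matrices.

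\subsection{Examples with large regularity}

For $s=1$ the bound of Theorem \ref{thm:reg} is attained. The plane curve $I=(u_2^{r+1}-u_1^ru_3)$ has $\reg R=r$, and $M=(u_2^{r+1},u_1^ru_3)$ has $\reg S/M=2r$. For general $s$ we use projections of rational normal scrolls. As in Section \ref{sec:reg}, $V$ is the set of cells whose columns are vertices.

\begin{theorem}\label{thm:univ}
Let $r\ge2$ and $s\ge1$. Let $J$ be a nonzero proper monomial ideal of $P=k[y_1,\dots,y_s]$, generated in degrees at most $r$. Then there is a homogeneous toric ideal with
\[
 \reg R\le r,\qquad\dim R=s+1,\qquad\dim S/M=s,
\]
such that $(P/J)(-1)$ is a direct summand of $S/M$ over $k[u_v:v\in V]$. Here $s$ of the variables $u_v$ act as $y_1,\dots,y_s$ and the others act as zero. In particular,
\[
 \reg S/M\ge\reg P/J+1 .
\]
\end{theorem}

\begin{proof}
Let $m_1,\dots,m_q$ be the minimal generators of $J$, of degrees $r_1,\dots,r_q$. Write
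\[
 y_1m_\alpha=y_{i(\alpha,0)}\,y_{i(\alpha,1)}\cdots y_{i(\alpha,r_\alpha)} .
\]

\emph{Choice of exponents.} We choose positive integers $g$ and $b_{\alpha\nu}$, for $1\le\alpha\le q$ and $0\le\nu\le r_\alpha$, with the following property:
\begin{itemize}
\item[$(*)$] the multisets of pairs $(\alpha,\nu)$ whose numbers $b_{\alpha\nu}$ add up to $g$ are exactly the $q$ sets $\{(\alpha,0),\dots,(\alpha,r_\alpha)\}$.
\end{itemize}
To find them, consider the real vectors $b$ with $\sum_\nu b_{\alpha\nu}=1$ for all $\alpha$ and with all entries greater than $1/(r+2)$. They form a nonempty open subset of an affine space. A multiset with sum $1$ has at most $r+1$ members, so only finitely many multisets have to be excluded. The sum of a multiset is identically $1$ on this affine space only for the $q$ sets in $(*)$. So a general rational point works, and we clear denominators.

Let $H\subseteq\N$ be the monoid generated by the $b_{\alpha\nu}$, and put
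\[
 D=\{h\in H:g-h\in H\},\qquad E=(H\setminus D)\cup\{h\in\N:h>g\}.
\]
The sum of an element of $E$ and an element of $H\cup E$ lies in $E$. Each $h\in D\setminus\{0,g\}$ is the sum of exactly one multiset of pairs, which has at most $r$ members. Indeed, fix a multiset for $g-h$. It is nonempty, and together with any multiset for $h$ it must form one of the sets in $(*)$.

\emph{The configuration.} Put $N=2g+1$ and
\[
 A_i=\{0\}\cup\{b_{\alpha\nu}:i(\alpha,\nu)=i\}\cup(E\cap[0,N])\qquad(1\le i\le s),
\]
and adjoin $g$ to $A_1$ only. The cells are the pairs $(i,h)$ with $h\in A_i$, and their columns are $(\Be_i,h)\in\Z^{s+1}$. Thus
\[
 R=k[y_it^h:h\in A_i]\ \subseteq\ \bar R=k[y_it^h:0\le h\le N].
\]
The vertex cells are $(i,0)$ and $(i,N)$. The ring $\bar R$ is finite over $R$, and it is the coordinate ring of a rational normal scroll. So $\dim R=s+1$ and $\reg\bar R=1$.

\emph{The regularity of $R$.} The monomials of $\bar R$ are the $y^\mu t^h$ with $0\le h\le N|\mu|$. Every $h>g$ is a sum of $\lceil h/N\rceil$ integers from $[g+1,N]$, and these integers belong to every $A_i$. So $R$ and $\bar R$ agree in $t$-degree zero and in all $t$-degrees greater than $g$.

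Let $\mathfrak n=(y_1,\dots,y_s)$. For $0<h\le g$, the part of $\bar R$ of $t$-degree $h$ is $\mathfrak nt^h$. The part of $R$ is $J_ht^h$, for a monomial ideal $J_h$ of $P$. No element of $E$ occurs in a decomposition of an element of $D$, so
\[
 J_h=\begin{cases}
 0&\text{if }h\notin H,\\
 \mathfrak n&\text{if }h\in E,\\
 \text{a principal ideal with generator of degree at most }r&\text{if }h\in D\setminus\{g\},\\
 (y_1,\,y_1m_1,\dots,y_1m_q)=(y_1)&\text{if }h=g .
 \end{cases}
\]
In each case $\reg\mathfrak n/J_h\le r-1$, because $\reg\mathfrak n=1$ and $r\ge2$. The filtration of the $R$-module $\bar R/R$ by $t$-degree has these modules as its quotients. Hence $\reg\bar R/R\le r-1$, and
\[
 \reg R\le\max(\reg\bar R,\ \reg\bar R/R+1)\le r .
\]

\emph{The summand.} Identify $u_{(i,0)}$ with $y_i$, and write $u_*=u_{(1,g)}$. Every monomial $y^\mu$ is a 1-element, so $\dim S/M\ge s$. Equality holds by Lemma \ref{lem:twist}.

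By $(*)$, the other members of the fiber of $u_*y^\mu$ correspond to the indices $\alpha$ for which $y_1m_\alpha$ divides $y_1y^\mu$. Thus $u_*y^\mu\in M$ if and only if $y^\mu\in J$. Moreover $u_*u_{(i,N)}\in M$, because its fiber contains $u_{(1,g+1)}u_{(i,N-1)}$.

As a module over $k[u_v:v\in V]$, the ring $S/M$ splits according to the exponents of the variables outside $V$. We have just shown that the summand generated by $u_*$ is $(P/J)(-1)$. Local cohomology can be computed over this subring, which gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:exreg}
For all $r\ge2$ and $s\ge1$ there is a homogeneous toric ideal with $\reg R=r$, $\dim S/M=s$ and $\reg S/M\ge s(r-1)+1$. It has a 1-element of sample size $s(r-1)+1$ that ceases to be a 1-element when any entry is increased.
\end{corollary}

\begin{proof}
Take $J=(y_1^r,\dots,y_s^r)$ in the construction above. Then $u_*y_1^r$ is an indispensable monomial of degree $r+1$, so $\reg R=r$. The bound on $\reg S/M$ follows from $\reg P/J=s(r-1)$.

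The monomial $f=u_*(y_1\cdots y_s)^{r-1}$ is a 1-element, and $u_vf\in M$ for all $v\in V$. Let $(i,h)$ be a cell with $0<h<N$. If $h\le g+1$, then $u_*u_{(i,h)}$ and $u_{(1,g+h)}u_{(i,0)}$ are distinct members of one fiber. If $h>g+1$, then $u_*u_{(i,h)}$ and $u_{(1,g+1)}u_{(i,h-1)}$ are distinct members of one fiber. So $u_{(i,h)}f\in M$ as well.
\end{proof}

For an ideal $J$ generated by $q$ quadratic monomials, the exponents can be written down. Take $g=6\cdot7^q$ and
\[
 (b_{\alpha0},b_{\alpha1},b_{\alpha2})=2\cdot7^q\,(1,1,1)+7^{\alpha-1}(-3,1,2).
\]
Only sums of three of these numbers can equal $g$, and looking at the lowest power of $7$ that occurs gives $(*)$. In this way the quotient by any edge ideal becomes a summand of $S/M$ for a toric ring of regularity two.

\section{Some discussions}\label{sec:disc}

The two invariants behave differently on passing from a toric ideal to its indispensable monomials. The projective dimension of $M$ is bounded by a quadratic function of that of $I$, and by no function of smaller order. The regularity of $M$ is bounded by no function of the regularity of $I$. For fixed $r=\reg R\ge2$, its largest value grows with $\dim S/M$ at the rate $r-1$.

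Lemma \ref{lem:Mi} also applies to Gr\"obner bases. Take the reverse lexicographic order with $u_1<\dots<u_p$. Only $c$ cells $i$ occur as the position of the first nonzero entry of a move. The initial ideal of $I$ is the sum, over these cells, of the ideals generated by $M_i\cap k[u_{i+1},\dots,u_p]$. By Theorem \ref{thm:formulas}, 1), such a restriction does not increase the projective dimension. So $\pd S/\operatorname{in}(I)\le c\cdot\pd R$ for every reverse lexicographic order.

We have not determined the exact extremal values. For normal toric ideals, the coefficient of $c^2$ in the largest projective dimension lies between $1/4$ and $1$. For $s\ge2$, a gap of $r$ remains between Theorem \ref{thm:reg} and Corollary \ref{cor:exreg}. Finally, the rings in Corollary \ref{cor:exreg} are not normal, and we do not know whether $\reg S/M\le2\reg R$ holds for all normal toric ideals.

\end{document}
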